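# One-Coordinate Proof of the Distance Decrease Theorem for the Surrogate Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogate subgradient method of Zhao, Luh, and Wang updates Lagrange multipliers after only an approximate minimization of the relaxed problem, with stepsizes bounded in terms of the optimal dual value. Their main theorem says that, if the dual optimum is attained and the initial dual value is below it, every update strictly reduces the distance to the optimal multipliers. In this paper, the theorem is proved from one chain of inequalities, with no auxiliary proposition and no expansion of a squared distance. The chain shows both that the method can continue and that, in suitable axes, each update moves one coordinate toward its optimal value and changes no other. The argument extends to projected updates and, for as long as a stepsize is available, to the modified surrogate subgradient method.

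**Key Words.** Lagrangian relaxation, integer programming, surrogate subgradient, Fejér monotonicity.

## 1. Introduction

Lagrangian relaxation splits a separable problem into small subproblems by attaching prices, the multipliers, to the constraints that link them. The prices are commonly adjusted by the subgradient method with the Polyak stepsize (Ref. 1), which needs an exact solution of every subproblem before each adjustment. Zhao, Luh, and Wang (Ref. 2) showed that this effort can be avoided. If the Polyak stepsize range is halved, it is enough that the new subproblem solutions be no worse than the old ones at the new prices. Starting from a dual value below the optimum, the multipliers then get closer to every optimal multiplier vector at every iteration. This is their Theorem 4.1.

The proof in Ref. 2 has three parts. Proposition 3.1 gives an acute-angle estimate at the current multipliers. Proposition 4.1 shows by induction that the surrogate dual stays below the optimal dual value. Finally, the squared distance is expanded, the angle estimate is substituted, and the stepsize rule is used a second time to determine the sign of the remainder. The survey of Bragin (Ref. 3, Section 2.5) takes the same route, and Bragin and Tucker (Ref. 4, Theorem 1) use the theorem as the basis of a level method. Sun, Zhao, and Luh (Ref. 5) supplied the treatment of projection onto nonnegative multipliers, and Chang (Ref. 6) studied a framework with larger stepsizes. These two notes are cited for their results only; their proofs were not available for comparison.

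In this paper, the first and third parts are shown to be unnecessary. The idea is to keep the old subproblem solutions fixed and compare the optimum with the *new* multipliers. The induction step of Ref. 2, with the definition of the dual function appended, then says that the update has stopped short of the optimum in the only direction in which it moved.

The underlying geometry is classical. A perpendicular move toward a half-space, not going past its boundary, approaches every point of that half-space. This is the principle of the relaxation method of Agmon (Ref. 7) and Motzkin and Schoenberg (Ref. 8), which Held and Karp (Ref. 9) applied to a Lagrangian dual. Recent accounts of the Polyak step as a projection are Refs. 10 and 11, and the proof in Ref. 10 also works at the new iterate. The contribution here is only the observation that, for the surrogate method, the inequality which keeps the stepsize rule meaningful already proves the theorem.

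Sections 2 and 3 contain the definitions. The theorem is proved in Section 4, and the version with projection is deduced there. Section 5 carries the argument over to the modified method. Section 6 gives an example showing that the decrease of distance cannot be strengthened to convergence to an optimum under the same assumptions.

## 2. Problem Description and Formulation

**2.1. Integer Programming Problem.** Let $X$ be the nonempty set of integer vectors $x=(x_1,\ldots,x_I)\in Z^n$ with $x^l\le x\le x^u$. For an $m\times n$ matrix $A$, a vector $b\in R^m$, and real-valued functions $J_i$, consider

$$
(\mathrm{IP})\qquad \min_{x\in X}\ J(x)\equiv\sum_{i=1}^I J_i(x_i),\qquad \text{s.t. } Ax\le b. \tag{1}
$$

**2.2. Lagrangian Relaxation.** The dual function and the dual problem are

$$
L(\lambda)\equiv\min_{x\in X}\,[J(x)+\lambda^T(Ax-b)],\qquad \lambda\in R^m, \tag{2}
$$

$$
(\mathrm{LD})\qquad L^*\equiv\max_{\lambda\ge0}L(\lambda). \tag{3}
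$$

As in Ref. 2, the maximum is assumed to be attained. Throughout, $\lambda^*$ is an arbitrary maximizer and the norm is Euclidean.

## 3. Surrogate Dual and Surrogate Subgradient

Dropping the minimization from (2) gives the surrogate dual

$$
\tilde L(\lambda,x)\equiv J(x)+\lambda^T(Ax-b),\qquad x\in X. \tag{4}
$$

For fixed $x$, this is an affine function of $\lambda$. Its gradient $\tilde g(x)\equiv Ax-b$ is the surrogate subgradient. Since $L^*=L(\lambda^*)$ is by definition a minimum over $X$,

$$
L^*\le\tilde L(\lambda^*,x),\qquad\text{for all }x\in X. \tag{5}
$$

At an iterate $(\lambda^k,x^k)$, write $\tilde L^k=\tilde L(\lambda^k,x^k)$ and $\tilde g^k=\tilde g(x^k)$.

## 4. Surrogate Subgradient Method

The method of Ref. 2 can be stated as follows.

**Step 0. Initialize.** Choose $\lambda^0$, and let $x^0$ attain the minimum in (2), so that $\tilde L^0=L(\lambda^0)$.

**Step 1. Update the Multipliers.** Set

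$$
\lambda^{k+1}=\lambda^k+s^k\tilde g^k,\qquad 0<s^k<(L^*-\tilde L^k)/\|\tilde g^k\|^2. \tag{6}
$$

**Step 2. Perform an Approximate Optimization.** Choose any $x^{k+1}\in X$ with

$$
\tilde L(\lambda^{k+1},x^{k+1})\le\tilde L(\lambda^{k+1},x^k). \tag{7}
$$

**Step 3. Check the Stopping Criteria.** Stop if a chosen criterion is met. Otherwise, increase $k$ and return to Step 1.

Condition (7) covers both alternatives in Ref. 2, namely a strict improvement and $x^{k+1}=x^k$. It also covers the interleaved method, in which one subproblem is reoptimized at a time. Step 3 only truncates the sequence and plays no role below. The assumption $L(\lambda^0)<L^*$ is implicit in Ref. 2, since otherwise (6) admits no first stepsize. It holds for every nonoptimal $\lambda^0\ge0$.

**Theorem 4.1.** Suppose that (LD) has an optimal solution and that $L(\lambda^0)<L^*$. Then, for all $k$, one has $\tilde L^k<L^*$ and $\tilde g^k\ne0$, so that Step 1 can be carried out, and every optimal $\lambda^*$ satisfies

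$$
\|\lambda^*-\lambda^{k+1}\|<\|\lambda^*-\lambda^k\|. \tag{8}
$$

**Proof.** Suppose that $\tilde L^k<L^*$, as is the case for $k=0$, and let $f(\lambda)=\tilde L(\lambda,x^k)$. This affine function is below $L^*$ at $\lambda^k$ but, by (5), not at $\lambda^*$, so its gradient $\tilde g^k$ is nonzero. By (7), (6), and (5),

$$
\tilde L^{k+1}\ \le\ f(\lambda^{k+1})\ =\ \tilde L^k+s^k\|\tilde g^k\|^2\ <\ L^*\ \le\ f(\lambda^*). \tag{9}
$$

In particular, the supposition passes to $k+1$.

Take orthonormal axes with the first pointing along $\tilde g^k$, so that $f$ is an increasing function of the first coordinate alone. The move from $\lambda^k$ to $\lambda^{k+1}$ raises the first coordinate and, by (9), leaves it below that of $\lambda^*$. No other coordinate changes. Hence, (8) holds. □

This is the whole proof. The part of (9) ending at $L^*$ is the calculation (32)–(34) of Ref. 2. The angle estimate (15)–(19) and the quadratic estimates (36)–(38) of that paper are not used, and the stepsize bound enters only once. Integrality and separability are not used either, so the proof applies unchanged to the continuous problems considered in Ref. 2.

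**Remark 4.1.** The quantitative estimate in the original proof is not lost. Let $a$ be the difference between the first coordinates of $\lambda^*$ and $\lambda^k$, and let $t=s^k\|\tilde g^k\|$. Then $a\|\tilde g^k\|=f(\lambda^*)-f(\lambda^k)\ge L^*-\tilde L^k$, and the squared distance falls by

$$
a^2-(a-t)^2\ \ge\ s^k\,[\,2(L^*-\tilde L^k)-s^k\|\tilde g^k\|^2\,].
$$

This is inequality (38) of Ref. 2.

The update (6) may produce negative multipliers. The remedy, treated in Ref. 5, is to replace negative components by zero, an operation denoted by $[\,\cdot\,]^+$.

**Corollary 4.1.** Under the assumptions of Theorem 4.1, and with $\lambda^0\ge0$, its conclusions also hold for the update $\lambda^{k+1}=[\lambda^k+s^k\tilde g^k]^+$, with $s^k$ as in (6).

**Proof.** Suppose that $\lambda^k\ge0$ and $\tilde L^k<L^*$. The preceding proof shows that $\tilde g^k\neq0$, and that $\mu=\lambda^k+s^k\tilde g^k$ satisfies $f(\mu)<L^*$ and $\|\lambda^*-\mu\|<\|\lambda^*-\lambda^k\|$. In the original axes, $\mu_j<0$ forces $\tilde g^k_j<0$. Raising such a component to zero therefore lowers $f$, and it brings the component closer to $\lambda_j^*\ge0$. Thus, (8) holds and

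$$
\tilde L^{k+1}\le f(\lambda^{k+1})\le f(\mu)<L^*.
$$

Since $\lambda^{k+1}\ge0$, the induction continues. □

## 5. Modified Surrogate Subgradient Method

Following Camerini, Fratta, and Maffioli (Ref. 12), the modified method of Ref. 2 mixes the previous direction into the current one. Step 1 is replaced as follows.

**Step 1′. Update the Multipliers.** Set

$$
\tilde d^k=\tilde g^k+\gamma^k\tilde d^{k-1},\qquad \lambda^{k+1}=\lambda^k+s^k\tilde d^k,\qquad 0<s^k\le(L^*-\tilde L^k)/\|\tilde d^k\|^2, \tag{10}
$$

where $\tilde d^{-1}=0$, $\gamma^0=0$, and, for $k\ge1$,

$$
\gamma^k=\max\{0,\,-\beta\,(\tilde g^k)^T\tilde d^{k-1}/\|\tilde d^{k-1}\|^2\},\qquad 1\le\beta\le2. \tag{11}
$$

The decrease of distance for this method is stated without proof in Ref. 2. It follows from the argument of Section 4 once $f$ is tilted to have gradient $\tilde d^k$. The induction hypothesis (12) below is the one used for ordinary subgradients in Ref. 12.

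**Theorem 5.1.** Suppose that (LD) has an optimal solution and that the modified method reaches iteration $k$ with $\tilde L^k<L^*$. Then $\tilde d^k\ne0$, and every stepsize in (10) gives $\tilde L^{k+1}\le L^*$ and (8) for every optimal $\lambda^*$. If the stepsize is strictly below its upper bound, then $\tilde L^{k+1}<L^*$.

**Proof.** Proceed by induction, with the additional hypothesis

$$
(\lambda^*-\lambda^k)^T\tilde d^{k-1}\ge0, \tag{12}
$$

which is trivial for $k=0$. With $f(\lambda)=\tilde L(\lambda,x^k)$, let

$$
h(\lambda)=f(\lambda)+\gamma^k(\lambda-\lambda^k)^T\tilde d^{k-1}.
$$

Then $h(\lambda^k)=\tilde L^k<L^*$, while $h(\lambda^*)\ge L^*$ by (5) and (12). Thus, the gradient $\tilde d^k$ of $h$ is nonzero.

Put $c=(\tilde g^k)^T\tilde d^{k-1}$. The product $(\tilde d^k)^T\tilde d^{k-1}$ equals $c$ if $c\ge0$ and $(1-\beta)c$ if $c<0$, so it is nonnegative. Therefore,

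$$
\tilde L^{k+1}\le f(\lambda^{k+1})\le h(\lambda^{k+1})=\tilde L^k+s^k\|\tilde d^k\|^2\le L^*\le h(\lambda^*), \tag{13}
$$

and the inequality ending at $L^*$ is strict when $s^k$ is below its upper bound.

Take orthonormal axes with the first along $\tilde d^k$. The update raises the first coordinate and changes no other. By (13), it does not pass the first coordinate of $\lambda^*$. This gives both (8) and (12) for $k+1$. □

## 6. Numerical Example

The limits of these statements can be seen in the problem

$$
\min\ 2(1-x),\qquad\text{s.t. } 2x\le1,\quad x\in\{0,1\}. \tag{14}
$$

Here, $\tilde L(\lambda,1)=\lambda$ and $\tilde L(\lambda,0)=2-\lambda$, so that $\lambda^*=1$ and $L^*=1$. Start from $\lambda^0=0$. While $\lambda^k<1$, the method keeps $x^k=1$ and $\tilde g^k=1$, and (6) requires $0<s^k<1-\lambda^k$.

The admissible stepsizes $s^k=2^{-k-2}$ give $\lambda^k=1/2-2^{-k-1}$, which tends to $1/2$. Thus, the convergence result of Ref. 2 must be understood as (8), which is what its Theorem 4.1 asserts. The stronger conclusion $\lambda^k\to\lambda^*$ is false without further assumptions.

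In the modified method, (10) permits $s^0=1$, which gives $\lambda^1=1$ and $\tilde L^1=L^*$. The strict inequality $\tilde L^{k+1}<L^*$, asserted for that method in Ref. 2, can therefore fail at the largest stepsize. This is the reason for the last sentence of Theorem 5.1.

## 7. Conclusions

When the dual optimum is attained and the initial dual value is below it, the main theorem on the surrogate subgradient method rests on one fact: the old subproblem solutions, priced at the new multipliers, cost less than $L^*$. The new solutions cost no more, so the method can continue. At $\lambda^*$, the old solutions cost at least $L^*$, so the update has not overshot and the distance has decreased.

## References

1. POLYAK, B. T., *Minimization of Unsmooth Functionals*, USSR Computational Mathematics and Mathematical Physics, Vol. 9, No. 3, pp. 14–29, 1969.
2. ZHAO, X., LUH, P. B., and WANG, J., *Surrogate Gradient Algorithm for Lagrangian Relaxation*, Journal of Optimization Theory and Applications, Vol. 100, pp. 699–712, 1999.
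3. BRAGIN, M. A., *Survey on Lagrangian Relaxation for MILP: Importance, Challenges, Historical Review, Recent Advancements, and Opportunities*, arXiv:2301.00573, 2023.
4. BRAGIN, M. A., and TUCKER, E. L., *Surrogate "Level-Based" Lagrangian Relaxation for Mixed-Integer Linear Programming*, arXiv:2203.04514, 2022.
5. SUN, T., ZHAO, Q. C., and LUH, P. B., *On the Surrogate Gradient Algorithm for Lagrangian Relaxation*, Journal of Optimization Theory and Applications, Vol. 133, pp. 413–416, 2007.
6. CHANG, T. S., *Comments on "Surrogate Gradient Algorithm for Lagrangian Relaxation"*, Journal of Optimization Theory and Applications, Vol. 137, pp. 691–697, 2008.
7. AGMON, S., *The Relaxation Method for Linear Inequalities*, Canadian Journal of Mathematics, Vol. 6, pp. 382–392, 1954.
8. MOTZKIN, T. S., and SCHOENBERG, I. J., *The Relaxation Method for Linear Inequalities*, Canadian Journal of Mathematics, Vol. 6, pp. 393–404, 1954.
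9. HELD, M., and KARP, R. M., *The Traveling-Salesman Problem and Minimum Spanning Trees: Part II*, Mathematical Programming, Vol. 1, pp. 6–25, 1971.
10. DEVANATHAN, N., and BOYD, S., *Polyak Minorant Method for Convex Optimization*, arXiv:2310.07922, 2023.
11. KUNSTNER, F., D'ORAZIO, R., PORTELLA, V. S., and TAYLOR, A., *Mirror Polyak and a Primal-Dual Lifting*, arXiv:2608.17252, 2026.
12. CAMERINI, P., FRATTA, L., and MAFFIOLI, F., *On Improving Relaxation Methods by Modified Gradient Techniques*, Mathematical Programming Study, Vol. 3, pp. 26–34, 1975.
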